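# Sharp noise thresholds for the irrelevance of offer exclusion in encouragement designs with strategic take-up

Claude

*Autonomous unpublished manuscript*

**Abstract**

When treatment take-up is a Nash equilibrium, Acerenza, Martinez-Iriarte, Sánchez-Becerra and Spini (2025) show that dominance, supermodularity and submodularity each leave the sharp bounds on fixed-allocation effects unchanged. We study how far this irrelevance extends to the exclusion restriction that best responses ignore other members' offers. Groups have $N\ge2$ members, offers and take-up are binary, and equilibrium selection is unrestricted. We maintain that take-up is $\delta$-noisy: given offers, potential outcomes and a latent group variable, members act independently with probabilities in $[\delta,1-\delta]$. Exclusion is then irrelevant whenever $(1-\delta)^{N-1}\le 1/2$. Whenever $1/2<(1-\delta)^N<1$, there is an experiment in which it shortens the bounds on a direct effect by a factor greater than $2^{N-2}$. For exclusion together with supermodularity, the critical noise level is $(3+o(1))\ln N/N$. For exclusion together with submodularity or a unique equilibrium, it is at least $1/2-1/(2N)$.

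## 1 Introduction

Empirical work on strategic decisions usually relies on variables that move one player's incentives and nobody else's. Entry models use firm-specific profit shifters (Tamer, 2003; Ciliberto and Tamer, 2009). Models of strategic treatment choice use player-specific instruments (Balat and Han, 2023). In an encouragement design, the corresponding assumption is *individualized offer response* (IOR): a member may react to what others do, but not to what they were offered.

Acerenza, Martinez-Iriarte, Sánchez-Becerra and Spini (2025), henceforth AMSS, ask which assumptions on the take-up game tighten bounds on treatment effects. They prove that several familiar ones never do, for parameters that depend only on potential outcomes. Their arguments replace each group by one that makes the same choices under every offer vector. This method cannot reach IOR, which links the games played under different offers and rules out some patterns of choice. AMSS accordingly test IOR in their application.

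We show that IOR becomes irrelevant once take-up contains a little idiosyncratic noise, and we prove matching lower bounds on the noise required. Suppose that, given everything latent at the group level, members act independently and take each action with probability at least $\delta$. These probabilities may depend on all offers and all potential outcomes in any way. Maintaining this assumption, we call the smallest $\delta$ at which a restriction never changes a fixed-allocation bound its *critical noise level*. Table 1 gives the results for binary offers and take-up, pure-strategy equilibria and unrestricted selection.

| Restriction | Critical noise level | Source |
|---|---|---|
| Dominance, supermodularity or submodularity | $0$ | AMSS |
| IOR | between $1-2^{-1/N}$ and $1-2^{-1/(N-1)}$ | Theorem 1 |
| IOR and supermodularity | $(3+o(1))\ln N/N$ | Theorem 2 |
| IOR and submodularity | at least $\frac12-\frac1{2N}$ | Theorem 3 |
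| IOR and a unique equilibrium | at least $\frac12-\frac1{2N}$ | Theorem 3 |
| IOR and dominance | $\frac12$ | Theorem 3 |

*Table 1: Critical noise levels in groups of $N\ge2$ members.*

The second row locates the critical group size to within one member. With $\delta=0.1$, IOR can shorten the bounds on a direct effect more than sixteenfold in groups of six, and it changes no fixed-allocation bound in groups of eight or more. With $\delta=0.3$, it is irrelevant in every group of three or more.

The third row is the hardest to prove. It says that in large groups with noisy take-up, any pattern of cross-offer effects is *exactly* the equilibrium behavior of games of strategic complements that satisfy IOR.

**Related Literature.** Besides AMSS, the closest work is Lazzati, Quah and Shirai (2025). They test Nash play with monotone best responses and excluded covariates under arbitrary heterogeneity and selection. The monotone parts of our Lemma 2 are binary-action versions of their revealed monotonicity condition. Kaido and Ponomarev (2025) derive testable implications of general support restrictions from mutually exclusive events, and our two-term inequalities are of that kind. These papers provide ways to check a given distribution. We determine how much noise makes every implication hold automatically.

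Bai et al. (2024) show that generalized monotonicity has no identifying power for average effects when the data do not refute it. Our irrelevance results also exclude refutation and cover the joint distribution of all potential outcomes, at the price of the noise assumption. Carvajal (2004) and Haile, Hortaçsu and Kosenok (2008) find weak empirical content for equilibrium in other settings.

Technically, we simulate a binary symmetric channel using a random codebook, an idea from information theory (Bennett et al., 2002). Here the codebook must consist of equilibria of one game. For supermodular games this means a family of sets with no set difference of size one, whose maximum size is studied by Leader and Long (2013). Our construction borrows the weight checks of Berger (1961) and the residue classes of Graham and Sloane (1980). The matching lower bound uses the sunflower argument of Erdős and Rado (1960).

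Section 2 sets up the model. Section 3 treats IOR alone, Section 4 combines it with other restrictions, and Section 5 concludes. Proofs are in the Appendix.

## 2 Econometric Framework

### 2.1 Types and Parameters of Interest

We use the AMSS model with $N\ge2$ members and binary offers and take-up. Vectors in $\{0,1\}^N$ are identified with subsets of $[N]=\{1,\dots,N\}$. Two profiles are *neighbors* if they differ in one coordinate. A group's *type* consists of:

- an outcome schedule $Y=(Y_i(d))_{i,d}$ with values in a finite set;
- single-valued best responses $B_i(z,d_{-i})\in\{0,1\}$;
- for each offer vector $z$, a selected pure-strategy Nash equilibrium $D(z)$.

Offers $Z$ are independent of the type. Their support $\mathcal Z\subseteq\{0,1\}^N$ is the *design*. The data $p$ are the laws of $(Y(D(z)),D(z))$ for $z\in\mathcal Z$.

A *fixed-allocation estimand* is the expectation of a function of $Y$. An example is the average direct effect
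$$\mathrm{ADE}=\mathbb E[Y_1(\{1\})-Y_1(\varnothing)].$$
For a set $\mathcal M$ of type distributions, $\Theta(\mathcal M,p)$ denotes the identified set. It is empty when $p$ refutes $\mathcal M$.

A *restriction* $\mathcal R$ is a condition on $(B,D)$ imposed on every group. We consider the following.

- *IOR:* $B_i$ depends on $z$ only through $z_i$.
- *Offer-free responses:* $B_i$ does not depend on $z$. This implies IOR and weak monotonicity in one's own offer.
- *Supermodularity, submodularity, dominance:* $B_i$ is respectively nondecreasing, nonincreasing or constant in $d_{-i}$.
- *Unitary behavior:* all members have the same payoff function, and $D(z)$ maximizes it.

### 2.2 Noisy Take-up

For $\delta\in[0,1/2]$, let $K_\delta(x)$ be the law obtained by flipping each coordinate of $x$ independently with probability $\delta$.

**Assumption 1 ($\delta$-Noise).** For every $z\in\mathcal Z$, the conditional law of $D(z)$ given $Y$ is a mixture of product laws whose marginal probabilities lie in $[\delta,1-\delta]$. Equivalently, it is a mixture of the laws $K_\delta(x)$.

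Write $\mathcal M_\delta$ for the type distributions satisfying Assumption 1, and $\mathcal M_\delta(\mathcal R)$ for those that also satisfy $\mathcal R$. The unrestricted AMSS model is $\mathcal M_0$. Assumption 1 holds, for example, when take-up follows a random-effects logit with a bounded index, which may depend on the potential outcomes. It amounts to finitely many linear inequalities, so it fits the AMSS linear program.

**Definition 1.** A restriction $\mathcal R$ is *irrelevant at noise $\delta$* if
$$\Theta(\mathcal M_\delta(\mathcal R),p)=\Theta(\mathcal M_\delta,p)$$
for every design, every $p$ and every fixed-allocation estimand. Its *critical noise level* $\delta_N(\mathcal R)$ is the infimum of such $\delta$.

**Lemma 1 (Reduction to Take-up).** *$\mathcal R$ is irrelevant at noise $\delta$ if and only if, for every map $f:\{0,1\}^N\to\{0,1\}^N$, some random pair $(B,D)$ satisfying $\mathcal R$ has*
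$$D(z)\sim K_\delta(f(z))\quad\text{for all }z.\tag{1}$$
*In that case $\mathcal R$ is also irrelevant at every higher noise level, and each member of $\mathcal M_\delta$ has a counterpart in $\mathcal M_\delta(\mathcal R)$ with the same law of $(Y,D(z))$ for each $z\in\mathcal Z$.*

The last statement has two consequences. First, irrelevance survives further assumptions on those laws, such as monotone treatment response or monotone treatment selection. Second, it bears on researchers who do not maintain Assumption 1, since it gives $\Theta(\mathcal M_\delta,p)\subseteq\Theta(\mathcal M_0(\mathcal R),p)$. Imposing $\mathcal R$ can then eliminate only parameter values that are incompatible with $\delta$-noisy take-up.

## 3 Is Individualized Offer Response irrelevant?

**Theorem 1 (Threshold for IOR).** *Let $N\ge2$ and $\delta\in[0,1/2]$.*

*(i) If $(1-\delta)^{N-1}\le1/2$, then unitary behavior with offer-free responses is irrelevant at noise $\delta$. So is every weaker restriction, including IOR.*

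*(ii) If $(1-\delta)^N>1/2$, then IOR is not irrelevant at noise $\delta$.*

*Hence $1-2^{-1/N}\le\delta_N(\mathrm{IOR})\le1-2^{-1/(N-1)}$, and $N\delta_N(\mathrm{IOR})\to\ln2$.*

The quantity $(1-\delta)^N$ is the probability that noise changes nobody's action. Part (ii) comes from one inequality: a member cannot take both actions under the same own offer and the same behavior of the others. Part (i) says that slightly more noise than this inequality demands is enough to satisfy all other implications of IOR.

The games in part (i) have many equilibria, and offers affect take-up by selecting among them. Offers need not be payoff-irrelevant: adding $z_id_i/2$ to member $i$'s payoff changes none of the constructed best responses.

Below the threshold, IOR can be very informative without being refuted.

**Proposition 1 (Identifying Power below the Threshold).** *Suppose outcomes are binary and $1/2<(1-\delta)^N<1$. There are a two-arm design and data $p$ for which both identified sets for the ADE are nonempty intervals and*
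$$\operatorname{length}\Theta(\mathcal M_\delta(\mathrm{IOR}),p)<2^{2-N}\operatorname{length}\Theta(\mathcal M_\delta,p).$$

For $\delta>0$, Assumption 1 excludes one-sided noncompliance. The construction adapts to that case when the number of offers is fixed.

**Corollary 1 (One-sided Noncompliance).** *Suppose every nonempty $z\in\mathcal Z$ has exactly $n\ge2$ elements. Maintain that $D(z)\subseteq z$ and that Assumption 1 holds for the coordinates in $z$. If $(1-\delta)^{n-1}\le1/2$, then adding IOR changes no identified set for a fixed-allocation estimand.*

## 4 Do monotone best responses restore identifying power?

Supermodularity is irrelevant on its own. Combined with IOR, it raises the critical noise level by a logarithmic factor.

**Theorem 2 (Threshold for IOR with Supermodularity).**

*(i) For every $\varepsilon>0$ and all sufficiently large $N$, supermodularity with offer-free responses is irrelevant at every noise level $\delta\ge(3+\varepsilon)\ln N/N$.*

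*(ii) Let $N\ge6$ and $n=\lfloor N/2\rfloor$. If IOR with supermodularity is irrelevant at noise $\delta$, then*
$$\binom n3(1-\delta)^N\le64(n\delta)^2+72\,n\delta.\tag{2}$$

*Hence the critical noise level of IOR with supermodularity is $(3+o(1))\ln N/N$.*

The constant comes from equilibria in which exactly three members take up. Under supermodularity, any two members of such a triple induce the third to join. Many such triples would prevent the game from having equilibria near most take-up profiles. A game that tracks arbitrary profiles can therefore sustain only polylogarithmically many of the roughly $N^3$ triples, yet each may need to be played with probability $(1-\delta)^N$. Part (i) shows that no other obstruction matters to first order.

Other restrictions behave differently.

**Theorem 3 (Submodularity, Uniqueness and Dominance).** *Let $N\ge2$.*

*(i) IOR with submodularity has critical noise level at least $\frac12-\frac1{2N}$. So does IOR with a unique pure-strategy equilibrium at every offer vector. IOR with dominance has critical noise level $\frac12$.*

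*(ii) Each member of $\mathcal M_\delta$ has a counterpart with the same law of $(Y,D(z))$ for each $z\in\mathcal Z$, in which the share of groups lacking offer-free submodular responses is at most $\binom{N+1}2(1-\delta/2)^N$.*

Thus, at fixed $\delta\in(0,1/2)$ and large $N$, strategic substitutes with IOR remain refutable while strategic complements with IOR do not. Part (ii) shows that this difference is fragile. It disappears if the researcher tolerates an exponentially small share of exceptions, as the type-tolerating restrictions of AMSS allow.

## 5 Conclusion

With binary offers and take-up, unrestricted selection and enough noise, the irrelevance results of AMSS extend to the exclusion of other members' offers. The critical noise level is asymptotically $\ln2/N$ for IOR and $3\ln N/N$ for IOR with supermodularity. Neither constant can be lowered. Multiplicity is essential, since requiring a unique equilibrium moves the threshold to nearly $1/2$.

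The results concern fixed-allocation estimands and do not cover offer-mediated effects. Theorem 2(i) is asymptotic and gives no numerical guidance for small groups. Theorem 1 holds at every group size and leaves at most one size undecided for each $\delta$.

# Appendix

## A Constructing Equilibrium Sets

**Proof of Lemma 1.** Suppose (1) is attainable for every $f$, and take a member of $\mathcal M_\delta$. Draw $Y$ from its marginal. Given $Y$, draw each $f(z)$, $z\in\mathcal Z$, from the mixing distribution in Assumption 1, and set $f(z)=\varnothing$ elsewhere. Then draw $(B,D)$ as in (1). This preserves the law of $(Y,D(z))$ for each $z\in\mathcal Z$. It therefore preserves $p$, Assumption 1 and every fixed-allocation estimand. The same argument applies to $\mathcal M_{\delta'}\subseteq\mathcal M_\delta$ for $\delta'\ge\delta$.

Conversely, given $f$, take the full design, constant outcomes and the take-up laws (1). Dominant responses $B_i(z,\cdot)=D_i(z)$ generate these data within $\mathcal M_\delta$. If $\mathcal R$ is irrelevant, then $\mathcal M_\delta(\mathcal R)$ generates them too. ∎

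**Lemma 2 (Families of Equilibria).** *Let $C$ be a nonempty family of profiles.*

*(a) If no two members of $C$ are neighbors, then $C$ is the set of maximizers of a common payoff function with single-valued best responses.*

*(b) If $|c\setminus c'|\ne1$ for all $c,c'\in C$, then all members of $C$ are equilibria of one supermodular game.*

*(c) If no member of $C$ strictly contains another, then all members of $C$ are equilibria of one submodular game.*

**Proof.** For (a), use the payoff $N+1$ on $C$ and $|d|$ elsewhere. Neighbors never tie.

For (b), let $B_i(d_{-i})=1$ exactly when some $c\in C$ has $i\in c$ and $c\setminus\{i\}\subseteq d$. Take $d\in C$. If $i\in d$, then $c=d$ gives $B_i=1$. If $i\notin d$, then $B_i=1$ would give $c\setminus d=\{i\}$, which is excluded.

For (c), let $B_i(d_{-i})=1$ exactly when $d\cup\{i\}$ is contained in a member of $C$. For $d\in C$, this holds exactly when $i\in d$. ∎

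We use the finite case of Artstein (1983). A random nonempty subset $S$ of a finite set can be coupled with an element of $S$ having law $Q$ if and only if $\mathbb P(S\cap J\ne\varnothing)\ge Q(J)$ for all $J$.

**Lemma 3 (Selection).** *Let $\Gamma$ be a group of coordinate permutations fixing $x$, and let $C$ be a random nonempty family with a $\Gamma$-invariant law. Suppose that*
$$\mathbb P(C\cap J\ne\varnothing)\ge K_\delta(x)(J)\tag{3}$$
*for every union $J$ of $\Gamma$-orbits. Then one can select a member of $C$ with law $K_\delta(x)$.*

**Proof.** Apply Artstein's theorem to the set of orbits that $C$ meets. This selects an orbit with the correct law, by a random rule that depends only on that set. Choose a member of $C$ in the selected orbit uniformly. By invariance, the result is uniform within each orbit, as is $K_\delta(x)$. ∎

Suppose one random family satisfies a given part of Lemma 2 surely and admits such a selection for every $x$. Draw the family, use its game under all offers, and select each $D(z)$ with $x=f(z)$. This gives (1) with offer-free responses. Theorems 1(i) and 2(i) are proved in this way.

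## B Proofs of Main Results

### B.1 Proof of Theorem 1

*Part (ii).* Under IOR, the events $D(\varnothing)=\varnothing$ and $D(\{2\})=\{1\}$ are disjoint, because member 1 has the same offer and faces the same actions in both. With $f(\varnothing)=\varnothing$ and $f(\{2\})=\{1\}$, condition (1) requires $2(1-\delta)^N\le1$.

*Part (i).* By Lemma 1, we may assume $(1-\delta)^{N-1}=1/2$. Split the profiles into two classes by the parity of their size. Toss a fair coin to call one class *sparse* and the other *dense*. Mark each sparse profile independently with probability $q$. Let $C$ consist of the marked profiles and the dense profiles that have no marked neighbor.

The family $C$ is nonempty and satisfies Lemma 2(a). Its law is invariant under coordinate permutations and flips, so it suffices to select with $x=\varnothing$. If $N=2$, then $\delta=1/2$, and we take $q=0$ and select uniformly from $C$.

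Let $N\ge3$, so that $\delta<1/3$. Choose $q$ with $(1-q)^N=1-\delta$. Each dense profile then belongs to $C$ with probability $1-\delta$. Let $\pi$ be the $\mathrm{Bin}(N,\delta)$ law. Since $\delta/(1-\delta)=2^{1/(N-1)}-1\ge\ln2/(N-1)$,
$$\pi_0=\frac{1-\delta}2\ge\delta,\qquad \pi_1=\frac{N\delta}2\ge\delta,\qquad \pi_2=\binom N2\frac{\delta^2}{2(1-\delta)}\ge\frac\delta2.$$
For nonempty $J\subseteq\{0,\dots,N\}$, let $h(J)$ be the probability that $C$ has a member whose size lies in $J$. By Lemma 3, we need $h(J)\ge\pi(J)$.

**Case 1: $J$ contains both parities.** Whichever class is dense, it contains a profile with size in $J$. So $1-h(J)\le\delta$, which suffices if $J$ omits $0$ or $1$.

Suppose $0,1\in J$. When the even class is dense, $C$ contains $\varnothing$ or a marked singleton. Hence $1-h(J)\le\delta/2$, which suffices if $2\notin J$. When the odd class is dense, $C$ contains $\{1\}$ or one of its neighbors. Hence $h(J)=1$ if $0,1,2\in J$.

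**Case 2: $J$ has one parity and $0\notin J$.** Here $\pi(J)\le1/2$, because odd sizes have mass $(1-(1-2\delta)^N)/2$ and $\pi_0+\pi_1\ge1/2$. If $J$ contains some $j<N$, at least $N$ profiles have size $j$. When they are sparse, one is marked with probability at least $\delta$. Thus $h(J)\ge(1-\delta)/2+\delta/2=1/2$. If $J=\{N\}$, then $h(J)\ge(1-\delta)/2\ge\delta^N$.

**Case 3: $J$ consists of even numbers and $0\in J$.** For $J=\{0\}$, we have $h(J)\ge(1-\delta)/2=\pi_0$. Otherwise $J$ contains an even $j\ge2$.

When the even class is dense, $C$ misses both sizes $0$ and $j$ with probability at most $\delta^2$. To see this, reveal singletons until a marked one is found, which happens with probability $\delta$. Then choose a $j$-set that is not its neighbor. That set has a marked neighbor with conditional probability at most $\delta$.

Suppose we can take $j\le N-2$. When the even class is sparse, some $j$-set is marked with probability at least
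$$1-(1-q)^{\binom N2}=1-2^{-1/2}>1/4.$$
So $2h(J)\ge5/4-\delta^2$. On the other hand,
$$2\pi(J)\le1+(1-2\delta)^N\le1+(1-\delta)^{2N}=1+(1-\delta)^2/4.$$
The first bound is at least the second because $\delta\le2/5$.

It remains to treat $J=\{0,j\}$ with $j\in\{N-1,N\}$. If $j=N\ge4$, then $h(J)-\pi_0\ge\delta(1-\delta)/2\ge\delta^N$. If $j=N-1$, the sparse case contributes a further $\delta/2$, so
$$h(J)-\pi_0\ge\delta(1-\delta)\ge N\delta^{N-1}(1-\delta)=\pi_{N-1}.\qquad∎$$

### B.2 Proof of Corollary 1

Draw the classes and marks on $\{0,1\}^N$ as above, using the value of $q$ for $n$ members. A member without an offer never takes up. An offered member's two actions lead to one sparse and one dense profile. Let that member choose the sparse one exactly when it is marked. These responses satisfy IOR.

For $z\ne\varnothing$, the equilibria are the marked subsets of $z$ and the dense subsets of $z$ with no marked neighbor contained in $z$. This family is nonempty. When $|z|=n$, it has the law of the family in B.1 on the ground set $z$. For $z=\varnothing$, the equilibrium is $\varnothing$. Select as in B.1 and mix as in Lemma 1. ∎

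### B.3 Proof of Proposition 1

Use the offer vectors $z=\varnothing$ and $z'=[N]\setminus\{1\}$. Put
$$\kappa=(1-\delta)^N,\quad \tau=\Big(\frac\delta{1-\delta}\Big)^{N-1},\quad \phi=\frac{2\kappa-1}{1-\delta^{N-1}},\quad W=1+\phi+\phi\tau.$$
Consider three kinds of groups, with masses $1/W$, $\phi/W$ and $\phi\tau/W$.

1. The first has take-up law $K_\delta(\{1\})$ under $z$ and $K_\delta(\varnothing)$ under $z'$.
2. The second has law $\frac12K_\delta([N])+\frac12K_\delta([N]\setminus\{1\})$ under both.
3. The third has law $\frac12K_\delta(\{1\})+\frac12K_\delta(\varnothing)$ under both.

Let the schedule $y^+$ have $Y_1(\{1\})=1$, and let $y^-$ have $Y_1(\varnothing)=1$. All their other entries are zero. Assign the three kinds either $(y^+,y^+,y^-)$ or $(y^+,y^-,y^+)$.

The two schedules differ only at $\varnothing$ and $\{1\}$. At each of these profiles, the second and third kinds contribute the same mass $\phi\delta^{N-1}/(2W)$. Both assignments therefore generate the same $p$. Their ADEs are $1-2\phi\tau/W$ and $1-2\phi/W$, so
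$$\operatorname{length}\Theta(\mathcal M_\delta,p)\ge2\phi(1-\tau)/W>0.\tag{4}$$

*The first assignment is compatible with IOR.* Give the third kind dominant offer-free responses, and pool the first two kinds. The pooled probability of $\{1\}$ under $z$, and of $\varnothing$ under $z'$, is $(\kappa+\phi\delta^{N-1}/2)/(1+\phi)=1/2$. So neither pooled law has an atom above $1/2$.

By Artstein's theorem, two laws with no atom above $1/2$ can be coupled never to coincide. We can thus arrange that $D(z')\ne D(z)\triangle\{1\}$. Give each member $i\ge2$ the dominant action $D_i(z)$ when not offered and $D_i(z')$ when offered. Member 1's two actions agree whenever the others' actions agree, so they extend to a function of $d_{-1}$ alone. This game satisfies IOR and has an equilibrium under every offer vector.

*Bounds under IOR.* The data give
$$S:=\mathbb P(D=\{1\},Y_1=1\mid Z=z)+\mathbb P(D=\varnothing,Y_1=0\mid Z=z')=\frac{1+\phi}W.$$
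Under IOR, the events $D(z)=\{1\}$ and $D(z')=\varnothing$ are disjoint. Under Assumption 1, each has probability at most $\kappa$ given $Y$. A schedule with direct effect $e=1,0,-1$ therefore makes a conditional contribution to $S$ of at most $1,\kappa,0$ respectively. In each case this is at most $\kappa+(1-\kappa)e$. Averaging gives
$$0\le1-\mathrm{ADE}\le\frac{1-S}{1-\kappa}=\frac{\phi\tau}{W(1-\kappa)}.\tag{5}$$

Since $\kappa>1/2$, we have $\delta<0.3$. Hence $\tau/(1-\tau)\le2^{2-N}\delta/(1-2\delta)$. Also $1-\kappa\ge\delta(2-\delta)$. By (4) and (5), the ratio of lengths is at most
$$\frac{2^{2-N}}{2(1-2\delta)(2-\delta)}<2^{2-N}.\qquad∎$$

### B.4 Proof of Theorem 2(i)

We may assume $\varepsilon<1$ and $\delta=(3+\varepsilon)\ln N/N$. Throughout, $N$ is large in terms of $\varepsilon$, and all estimates are uniform in the profile $x$. We construct a random family satisfying Lemma 2(b) and verify (3).

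**Step 1: A deterministic family.** Call a family *separated* if $|c\setminus c'|\ge2$ for all distinct members $c,c'$. On a block with positions numbered $1,\dots,k$, give each subset $u$ the *label*
$$\ell(u)=\Big(|u|,\ \sum_{i\in u}i \bmod k\Big).$$
There are at most $k(k+1)$ labels. Sets with a common label form a separated family, since exchanging one element changes the residue.

Put
$$r=\lceil(\ln N)^4\rceil,\quad m=\lceil(\ln N)^3\rceil,\quad \rho=\Big\lceil\frac{2\ln N}{\ln\ln N}\Big\rceil,\quad t=4\lceil\log_2(r(r+1))\rceil+6,$$
and $L=\rho+t$. Then $L=o(\ln N)$. Partition $[N]$ into blocks $I_1,I_2,I_3$ of sizes $t$, $r$ and $N-t-r$.

Assign distinct binary strings of length $(t-6)/4$ to the labels on $I_2$. Replace each $0$ by $0011$ and each $1$ by $1100$, and append $111000$. This gives each label $\lambda$ a *word* $c(\lambda)\subseteq I_1$. The words form a separated family. They all contain a fixed triple $F^1$ and avoid a fixed triple $F^0$.

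We claim there is a map $g$ from subsets of $I_2$ to labels on $I_3$ with the following properties, for every $u\subseteq I_2$.

- If $|I_2\setminus u|\ge m$, some collection of supersets of $u$ has common size $|u|+\rho$ and a common label, and $g$ takes every value on it.
- If $|u|\ge m$, the same holds for subsets of $u$ of size $|u|-\rho$.

In either case there are at least $\binom m\rho\ge(m/\rho)^\rho\ge N^4$ candidates, of which at least $N^3$ share a label. There are at most $N^2$ labels on $I_3$. A uniformly random $g$ therefore misses a given value on a given collection with probability at most $e^{-N}$. Since $2^{r+1}N^2e^{-N}<1$, a suitable $g$ exists. Fix it and the collections.

Define
$$O=\{d:\ d\cap I_1=c(\ell(d\cap I_2)),\quad g(d\cap I_2)=\ell(d\cap I_3)\}.$$
This family is separated. If two members have different labels on $I_2$, then $I_1$ separates them. If they differ on $I_2$ but have the same label there, then $I_2$ separates them. If they agree on $I_2$, they have the same label on $I_3$, which separates them.

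**Step 2: Making every profile possible.** Draw $v\in\{0,\dots,N\}$ with probability proportional to $(1+\min(v,N-v))^{-2}$. These weights sum to less than $4$. Add a family $E$ to $O$ as follows.

- If $2\le v\le N-2$, draw a uniform residue modulo $N$. Let $E$ consist of the $v$-sets whose sum has that residue, which contain two specified elements of $F^0$, and which avoid two specified elements of $F^1$.
- If $v=0,1,N-1$ or $N$, let $E$ consist of one set: respectively $\varnothing$, a singleton in $F^1$, the complement of a singleton in $F^0$, or $[N]$.

In the first case $O\cup E$ is separated. In the second, each difference between the new set and a member of $O$ is empty or has at least two elements. So Lemma 2(b) applies in both cases.

Let $C$ be the image of $O\cup E$ under an independent uniform permutation of $[N]$. From now on, $I_1,I_2,I_3$ denote the permuted blocks. If $k=\min(|d|,N-|d|)\ge2$, then
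$$\mathbb P(d\in C)\ge\frac1{4(k+1)^2}\cdot\frac1N\cdot\frac{k(k-1)(N-k)(N-k-1)}{N^4}\ge\gamma:=\frac1{90N^3}.\tag{6}$$
If $k\le1$, the probability is at least $1/(16N)\ge\gamma$.

**Step 3: Orbits and tail bounds.** Fix $x$ and put $w=|x|$. The orbits of the permutations fixing $x$ are indexed by pairs $(a,b)=(|d\setminus x|,|x\setminus d|)$. Under $K_\delta(x)$, this pair has the law $Q$ of two independent variables
$$X^+\sim\mathrm{Bin}(N-w,\delta),\qquad X^-\sim\mathrm{Bin}(w,\delta).$$
Call a pair *available* if $C$ meets its orbit.

Say that *raising* is possible if $|I_2\setminus x|\ge m$. In that case use the collection of supersets of $x\cap I_2$ from Step 1. Its common label determines a word $c$ on $I_1$. Every choice of $d\cap I_3$ extends to a member of $C$ using this word and a member of the collection. Hence all integer pairs in the rectangle
$$[a_0,\ a_0+|I_3\setminus x|]\times[b_0,\ b_0+|I_3\cap x|]\tag{7}$$
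are available, where $a_0=|c\setminus x|+\rho$ and $b_0=|(x\cap I_1)\setminus c|$.

Say that *lowering* is possible if $|I_2\cap x|\ge m$. The collection of subsets then gives its own word and rectangle, with $\rho$ added to $b_0$ instead of $a_0$. At least one operation is always possible, and $a_0,b_0\le L$ in both.

These facts and (6) are symmetric under exchanging zeros and ones. We use nothing else about $C$, so assume $w\le N/2$. The first side of (7) then contains $[L,\sqrt N]$.

For $X\sim\mathrm{Bin}(k,\delta)$ with $k\le N$,
$$\mathbb P(X\le2L)\le N^{o(1)}e^{-k\delta},\qquad \mathbb P(X>\sqrt N)\le N^{-10}.\tag{8}$$
The first bound follows from $\mathbb P(X\le2L)\le s^{-2L}e^{-k\delta(1-s)}$ with $s=L/\ln N$. The second follows from $\mathbb P(X\ge j)\le(N\delta)^j/j!$.

Let $J$ be a nonempty set of orbits, and let $h(J)$ be the probability that one of them is available. We must show $h(J)\ge Q(J)$. By (6), we may assume $Q(J)>\gamma$. We may also assume that some realization of $C$ misses $J$. Put $\eta=\varepsilon/8$.

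**Step 4: The case $w\ge\eta N$.** Every rectangle (7) contains $[L,\sqrt N]^2$, so $J$ is disjoint from this square. By (8), $Q(J)\le N^{-3\eta+o(1)}$.

Also by (8), the pairs with $a+b\le2L$ or $\max(a,b)>\sqrt N$ have total mass at most $N^{-3-\varepsilon+o(1)}<\gamma$. Thus $J$ contains a pair with $a,b\le\sqrt N$ and $\max(a,b)\ge\rho$.

By Chebyshev's inequality for $|I_2\cap x|$, both operations are possible with probability at least $1/2$. Condition on such a placement of the positions of $I_2$. Use raising if $a\ge\rho$ and lowering otherwise. This fixes the bit of $c$ at each position of $I_1$.

Place those positions one at a time. Each matches the corresponding bit of $x$ with conditional probability at least $\eta/2$. If all match, the corner $(a_0,b_0)$ is $(\rho,0)$ under raising and $(0,\rho)$ under lowering, so $(a,b)$ is available. Therefore
$$h(J)\ge\tfrac12(\eta/2)^t=N^{-o(1)}\ge Q(J).$$

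**Step 5: The case $w<\eta N$.** Since $(3+\varepsilon)(1-\eta)\ge3+\varepsilon/2$, (8) gives
$$\mathbb P(X^+\notin[L,\sqrt N])=o(\gamma).\tag{9}$$
In each realization, use raising if it is possible and lowering otherwise. Among realizations that miss $J$, choose one with the smallest $b_0$. Call that value $j$, and let $k=|I_3\cap x|$ in that realization. Then $j\le\min(L,w)$ and
$$1-h(J)\le\mathbb P(b_0\ge j).\tag{10}$$

Conditioning on the position of the $j$th success (when $j\ge1$) and applying Markov's inequality,
$$\mathbb P(X^->j+k\mid X^-\ge j)\le\mathbb P(X^->k)\le\frac{w\delta}{k+1}\le(r+t)\delta.$$
The last step uses $w\le k+r+t$. The chosen rectangle is disjoint from $J$, so (9) and independence give
$$1-Q(J)\ge(1-N^{-1/2})\,\mathbb P(X^-\ge j).\tag{11}$$

*Suppose $j=0$.* Then $Q(J)\le N^{-1/2}$. Since $Q(J)>\gamma$, (8) and (9) show that $J$ contains a pair with $a\in[L,\sqrt N]$ and $b\le\sqrt N$. The chosen rectangle misses it, so $k<b$ and $w\le\sqrt N+r+t$.

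With probability at least $1-(r+t)w/N\ge1/2$, we have $x\subseteq I_3$. Then raising is possible, $b_0=0$, and the second side of (7) is $[0,w]$. The pair is available, so $h(J)\ge1/2\ge Q(J)$.

*Suppose $j\ge1$.* When raising is possible, $b_0\le|x\cap I_1|$. Placing the elements of $x$ one at a time shows that $|x\cap I_1|$ is stochastically dominated by $V\sim\mathrm{Bin}(w,2t/N)$. Put $G=\mathbb P(V<j)$, so that
$$G\ge\mathbb P(V=0)\ge e^{-2t}=N^{-o(1)}.$$
The union of two independent random subsets of $x$, each with inclusion rate $2t/N$, has rate at most $4t/N\le\delta$. So $X^-$ dominates the maximum of two independent copies of $V$, and $\mathbb P(X^-\ge j)\ge1-G^2$. Consequently
$$\mathbb P(|x\cap I_1|\ge j)\le1-G\le\frac{\mathbb P(X^-\ge j)}{1+G}.\tag{12}$$

If raising is impossible, then $|x\cap I_2|\ge r/2$. This has probability at most $2^r(w/N)^{r/2}=(4w/N)^{r/2}$. On the other hand, $N\delta/j\ge4$ and $(1-\delta)^w\ge e^{-2\delta\eta N}\ge1/N$, so
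$$\mathbb P(X^-\ge j)\ge(w\delta/j)^j(1-\delta)^w\ge(4w/N)^j/N.$$
Because $4w/N\le1/2$, raising is impossible with probability at most
$$N2^{L-r/2}\,\mathbb P(X^-\ge j)\le\mathbb P(X^-\ge j)/N.$$
Combining this with (10), (12) and (11),
$$1-h(J)\le\Big(\frac1{1+G}+\frac1N\Big)\mathbb P(X^-\ge j)\le(1-N^{-1/2})\,\mathbb P(X^-\ge j)\le1-Q(J).$$

This proves (3) for every $x$. Lemmas 1–3 complete the proof. ∎

### B.5 Proof of Theorem 2(ii)

For $x\subseteq[n]$, let $z_x=\{n+i:i\in x\}$, and choose $f$ with $f(z_x)=x$. By Lemma 1, there is a random type satisfying IOR and supermodularity with $D_x:=D(z_x)\sim K_\delta(x)$.

Members of $[n]$ receive no offer under any $z_x$. Each therefore has the same nondecreasing best response in all these games. Let
$$F=\{x\subseteq[n]:|x|=3,\ D_x=x\},\qquad\text{so that}\qquad \mathbb E|F|=\binom n3(1-\delta)^N.$$
No $D_{x'}$ contains exactly two elements of a triple in $F$, since the third would then choose to take up. In particular, distinct triples in $F$ share at most one element.

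Let $X$ be a uniform subset of $[n]$, independent of the type. Put $V=|(D_X\triangle X)\cap[n]|$, which has law $\mathrm{Bin}(n,\delta)$. Let $e$ be the conditional mean of $V$ given the type. We bound $|F|$ in terms of $e$.

Let $\nu$ be the largest number of disjoint triples in $F$. Each meets $X$ in exactly two elements with probability $3/8$, and $D_X$ must then differ from $X$ on it. Hence $e\ge3\nu/8$.

Let $\Delta$ be the largest number of triples in $F$ sharing an element $i$. Removing $i$ from them leaves $\Delta$ disjoint pairs. If $i\notin D_X$, no pair lies inside $D_X$. If $i\in D_X$, no pair meets $D_X$ in exactly one element.

Take the pairs two at a time. With probability $1/4$, one lies inside $X$ and the other meets $X$ in exactly one element. Whatever $i$ does, $D_X$ must then differ from $X$ on those four elements. Hence $e\ge\lfloor\Delta/2\rfloor/4\ge(\Delta-1)/8$.

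Every triple in $F$ meets a triple of a maximum disjoint collection, so $|F|\le3\nu\Delta\le64e^2+8e$. By Jensen's inequality,
$$\mathbb E|F|\le64\,\mathbb EV^2+8\,\mathbb EV\le64(n\delta)^2+72\,n\delta,$$
which is (2).

At $\delta=(3-\varepsilon)\ln N/N$ with $0<\varepsilon<3$, the left side of (2) is $N^{\varepsilon-o(1)}$ and the right side is $O(\ln^2N)$. So (2) fails for large $N$. By Lemma 1, irrelevance also fails at every lower noise level. Together with part (i), this gives the stated critical level. ∎

### B.6 Proof of Theorem 3

*Part (i).* All three restrictions satisfy (1) at $\delta=1/2$: draw a uniform profile and make it dominant under all offers. For the lower bounds, suppose (1) is attainable for every $f$, and write $u=1-2\delta$.

Under IOR and submodularity, $D(\varnothing)=\varnothing$ implies that no member ever takes up without an offer. In particular $D(\{1\})\subseteq\{1\}$. Taking $f(\varnothing)=\varnothing$ and $f(\{1\})=[N]$ gives $(1-\delta)^N\le\delta^{N-1}$. Thus $(1+u)^N\le2$, and $u\le1/N$.

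Under IOR, the offer vectors at which $\varnothing$ is an equilibrium form a product set. With uniqueness, this set is $\{z:D(z)=\varnothing\}$. A product set in $\{0,1\}^N$ with more than one point has equally many even and odd points. Hence
$$\sum_z(-1)^{|z|}\,\mathbb P(D(z)=\varnothing)\le1.$$
Take $f(z)=\varnothing$ for even $|z|$ and $f(z)=[N]$ for odd $|z|$. The left side becomes $\frac12[(1+u)^N-(1-u)^N]\ge Nu$. Again $u\le1/N$.

Under IOR and dominance, $D_1(\varnothing)=D_1(\{2\})$. Taking $f(\varnothing)=\varnothing$ and $f(\{2\})=\{1\}$ gives $\delta=1-\delta$.

*Part (ii).* By the mixing argument in Lemma 1, it suffices to treat a fixed $f$. Include each member independently in a set $S$ with probability $2\delta$. Given $S$, draw independent uniform subsets $c_0,\dots,c_N$ of $S$. Put
$$D(z)=(f(z)\setminus S)\cup c_{|f(z)\setminus S|}.$$
Then $D(z)\sim K_\delta(f(z))$.

If one selected profile is strictly contained in another, then $c_v\subseteq c_{v'}$ for some $v<v'$. Each such event has probability $(1-\delta/2)^N$, and there are $\binom{N+1}2$ of them. When none occurs, Lemma 2(c) supplies offer-free submodular responses. Otherwise use the dominant responses $B_i(z,\cdot)=D_i(z)$. ∎
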